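# Minimal Quotas on a Line: Hardness and Approximation for EJR and EJR+

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker and Frank proposed replacing the Hare and Droop quotas by the smallest quota at which a proportionality axiom can be satisfied in the given election. They asked whether this quota can be computed efficiently for extended justified representation (EJR) and for EJR+ in the voter-interval (VI) and candidate-interval (CI) domains. We prove that all four problems are NP-hard, even on profiles that lie in both domains. We then show that the stronger axiom is the easier one to approximate. For EJR+, we give a polynomial-time approximation scheme in each domain, and no fully polynomial scheme exists unless P = NP. For EJR, every approximation factor below 2 is NP-hard, while factors 3 (VI) and 4 (CI) are achievable in polynomial time. The latter guarantees rest on an exact polynomial-time algorithm for proportional justified representation (PJR) in both domains.

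## 1 Introduction

Proportionality axioms entitle a group of like-minded voters to $\ell$ representatives once it contains $\ell$ quotas of voters. With $n$ voters and $k$ seats, the quota is usually fixed at $n/k$ or $n/(k+1)$. A particular election may allow a much smaller value, so that smaller groups could be protected as well. Becker and Frank (2025) therefore scale the quota to $\alpha n/k$ and ask for the committee with the smallest $\alpha$.

They show that this problem is NP-hard in general and that the D'Hondt method solves it for party lists. Between these cases lie elections on a political spectrum, where supporters or ballots form overlapping intervals. There, they solve the problem for justified representation (JR), which concerns only a group's first seat. They leave it open for EJR and EJR+, which concern all seats. In effect, they ask whether the optimality of D'Hondt can be carried over efficiently from parties to a spectrum.

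A small example shows the difficulty. Suppose that five voters approve $\{c_1,c_2,c_3\}$, five approve $\{c_2,c_3,c_4\}$, and the quota is 5. Together they can claim two seats. PJR asks for two winners in the interval $\{c_1,\dots,c_4\}$, which is a covering constraint. EJR asks for two winners in the first ballot *or* two in the second, and so rejects $\{c_1,c_4\}$. Many such alternatives can interact along the line.

**Our Contributions.** We answer the four open questions and determine which of the problems admit approximation schemes, assuming P ≠ NP (Table 1).

Our main positive result is that, in both domains and for every fixed $\varepsilon>0$, a committee within a factor $1+\varepsilon$ of the optimal EJR+ quota can be found in polynomial time. The committee has exactly $k$ members. The proofs show that a nearly optimal solution needs to pass only logarithmically many bits across any point of the spectrum, however many ballots overlap there. No such scheme exists for the weaker axiom EJR unless P = NP, but constant factors are achievable. For PJR, the optimum can be computed exactly.

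| Axiom | VI | CI | Hardness, even if both VI and CI |
|---|---|---|---|
| PJR | exact (Thm 6.1) | exact (Thm 6.1) | |
| EJR | factor 3 (Thm 6.2) | factor 4 (Thm 6.2) | factors below 2 are NP-hard (Thm 5.2) |
| EJR+ | factor $1+\varepsilon$ (Thm 6.3) | factor $1+\varepsilon$ (Thm 6.4) | the optimum is NP-hard (Thm 5.1) |

*Table 1: Polynomial-time guarantees and lower bounds for the optimal $\alpha$-value.*

## 2 Related Work

JR and EJR are due to Aziz et al. (2017), PJR to Sánchez-Fernández et al. (2017), and EJR+ to Brill and Peters (2023). Janson (2018) and Casey and Elkind (2025) study the quotas that rules guarantee across all elections. Bardal et al. (2025) study instance-dependent quotas for ranked ballots.

The closest work is that of Becker and Frank (2025), whose definitions we use. Our PJR algorithm extends their greedy approach to JR. Springham (2026) computes the PJR+ threshold of a *given* committee, whereas we optimize over committees. Fang (2026) computes an additive least-core value on candidate-disjoint approval chains. Cevallos and Stewart (2021) approximate a different instance-wise objective, maximin support.

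VI and CI are due to Elkind and Lackner (2015), and their common generalization to Godziszewski et al. (2021). Thiele rules such as proportional approval voting are tractable on CI (Peters, 2018) and on VI (Avramidis et al., 2026). Our hardness results show that quota minimization behaves differently.

Our approximation schemes use two familiar ideas. One is to remember distant counts at geometrically decreasing precision (Datar et al., 2002). The other is dynamic programming over rounded profiles (Bansal et al., 2006). Applied directly, they store logarithmically many positions and take quasi-polynomial time. Our contribution is to encode all these positions together in logarithmically many bits.

## 3 Preliminaries

An instance has a set $N$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_v\subseteq C$, and a committee size $1\le k<m$. The supporters of $c$ form the set $N_c$. A committee is a set $W\subseteq C$ of size $k$, and $u_v=|A_v\cap W|$ is the utility of voter $v$. We call unelected candidates *holes*.

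A nonempty group $S\subseteq N$ and a level $\ell\in[k]$ form a *violation* of

- **PJR** if $|\bigcap_{v\in S}A_v|\ge\ell$ and $|W\cap\bigcup_{v\in S}A_v|<\ell$;
- **EJR** if $|\bigcap_{v\in S}A_v|\ge\ell$ and $u_v<\ell$ for all $v\in S$;
- **EJR+** if $\bigcap_{v\in S}A_v$ contains a hole and $u_v<\ell$ for all $v\in S$.

Let $q_\Phi(W)$ be the largest ratio $|S|/\ell$ among violations of $\Phi$, or 0 if there is none. The $\alpha$-value of Becker and Frank is $\alpha^W_\Phi=\frac kn\,q_\Phi(W)$, and $\alpha^*_\Phi$ is its minimum over committees. A *$\rho$-approximation* is a polynomial-time algorithm returning a committee with $\alpha_\Phi^W\le\rho\,\alpha^*_\Phi$.

A profile is **VI** if the voters can be ordered so that every $N_c$ is an interval. It is **CI** if the candidates can be ordered so that every $A_v$ is an interval. Such orders can be found in polynomial time (Elkind and Lackner, 2015). If the ballots of a CI profile can be listed with both endpoints nondecreasing, the profile is also VI.

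In the **voter-candidate-interval (VCI)** domain, each voter and each candidate $x$ has an interval $[l_x,r_x]$, and approval means intersection. We assume that these intervals are given. VI is the case where voters are points, and CI is the case where candidate intervals are disjoint. By enlarging candidate intervals slightly, we may assume that each of their endpoints differs from all other endpoints.

## 4 General Properties

Call a committee *closed* if no member's interval is contained in the interval of a hole. Part (a) below is the usual dominance argument for interval domains.

**Lemma 4.1.** *Consider a VCI instance.*

*(a) Any committee can be made closed in polynomial time without increasing any of its three quotas.*

*(b) Let $W$ be closed and let $c$ be a hole. Call $d\in W$ a left member if $l_d<l_c$, and a right member otherwise. A voter $v\in N_c$ approves a left member $d$ iff $l_v\le r_d$, and a right member $d$ iff $l_d\le r_v$.*

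*Proof.* (a) Repeatedly replace a member $d$ by a hole $c$ whose interval contains that of $d$. Since $N_d\subseteq N_c$, no voter or group loses representation. An EJR+ violation now witnessed by $d$ was previously witnessed by $c$. Each swap increases the sum of the members' ranks by length, so there are at most $km$ swaps.

(b) A left member has $l_d<l_c\le r_v$. By closedness, a right member has $r_d>r_c\ge l_v$. In each case one of the two inequalities defining intersection is automatic. ∎

It will be convenient to drop the restriction $\ell\le k$. Let $\bar q_\Phi$ be defined like $q_\Phi$, with all positive integer levels allowed. A set $E\subseteq C$ of *eligible* candidates is *upward closed* if it includes every candidate whose interval contains an eligible one.

A *$\rho$-test* receives an instance, an upward closed set $E$, and a number $q>0$. It either fails or returns a committee $W\subseteq E$ with $\bar q_\Phi(W)\le\rho q$. It must not fail if some closed committee $W^*\subseteq E$ has $\bar q_\Phi(W^*)\le q$.

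**Lemma 4.2.** *For $\Phi\in\{\mathrm{EJR},\mathrm{EJR+}\}$, a polynomial-time $\rho$-test on VI, CI, or VCI yields a $\rho$-approximation on that domain.*

*Proof.* Let $W^*$ be closed and optimal. Enumerate the possible values of $l^*=\max_{d\in W^*}l_d$ and $r^*=\min_{d\in W^*}r_d$. Set $E=\{c:l_c\le l^*,\ r_c\ge r^*\}$, and delete the voters with $r_v\ge l^*$ and $l_v\le r^*$.

Deleted voters approve all of $E$, so for committees within $E$ they belong to no violation with $\ell\le k$. For the correct guess, every remaining voter has utility below $k$ under $W^*$. Thus levels above $k$ do not increase its quota.

Run the test for every guess and every $q=a/\ell$ with $a\in[n]$ and $\ell\in[k]$, and also for $q=1/(2\rho k)$. Return an output with the smallest $q$. The extra value covers an optimum of 0, since every positive $q_\Phi(W)$ is at least $1/k$. ∎

## 5 Computing the Optimal $\alpha$-value

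Both reductions start from the following problem, which de Berg and Khosravi (2012) proved NP-complete.

**Planar Monotone 3-SAT.** Decide the satisfiability of a formula in which each clause has at most three literals, either all positive or all negative. The formula comes with a crossing-free drawing. Variables are segments on a horizontal axis, positive clauses are horizontal segments above it, and negative clauses are horizontal segments below it. Vertical legs join each clause to its variables.

**Theorem 5.1.** *Given an instance and a rational $\alpha$, deciding whether $\alpha^*_{\mathrm{EJR+}}\le\alpha$ is NP-complete, even for profiles that are both VI and CI.*

The idea is that one hole imposes a separate constraint at every level $\ell$. We use one level per clause, so two holes can check an entire formula. The proof, like the other longer proofs, is in the appendix.

Distinct positive quotas differ by a factor of at least $1+1/(nk)$. Hence Theorem 5.1 also excludes a fully polynomial approximation scheme unless P = NP. For EJR, much more is true.

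**Theorem 5.2.** *For every $\varepsilon>0$, approximating $\alpha^*_{\mathrm{EJR}}$ within a factor $2-\varepsilon$ is NP-hard, even for profiles that are both VI and CI.*

Here the committee contains almost all candidates, so only nearly identical ballots can form an EJR violation. Many large groups can therefore overlap without affecting one another. Each group consists of two halves, as in the introductory example, and its violation doubles in size if both halves are left short. EJR+ does not permit this construction, because it adds up all supporters of a hole.

## 6 Algorithms for Restricted Domains

### 6.1 PJR and EJR

**Theorem 6.1.** *In the VCI domain, and hence in VI and CI, a committee attaining $\alpha^*_{\mathrm{PJR}}$ can be computed in polynomial time.*

*Proof.* Fix one of the at most $nk+1$ possible quotas $q$. Consider each group $S$ and level $\ell$ such that $|S|>q\ell$ and $S$ has at least $\ell$ common candidates. For each, *demand* that at least $\ell$ members meet the interval $[\min_S l_v,\max_S r_v]$.

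This interval and the common candidates depend only on the minima and maxima of $l_v$ and $r_v$ over $S$. It suffices to consider the largest group for each choice of these four values, so the demands can be listed in polynomial time.

Every committee with $q_{\mathrm{PJR}}(W)\le q$ meets the demands. Conversely, let $W$ be closed and meet them, and consider $S$ and $\ell$ as above. If all common candidates of $S$ are elected, $S$ has $\ell$ representatives. Otherwise, Lemma 4.1(b) shows that each member meeting the demanded interval is approved by someone in $S$. Thus $q_{\mathrm{PJR}}(W)\le q$.

Process the demanded intervals $[a,b]$ by increasing $b$. While the current demand is unmet, add the unchosen candidate $c$ meeting $[a,b]$ with the largest $r_c$.

We claim that this gives a smallest feasible set. Suppose that a smallest feasible set contains all earlier choices but not $c$. It then contains another unchosen candidate $d$ meeting $[a,b]$. Replace $d$ by $c$. Earlier demands are met by the earlier choices. Every remaining interval that meets $d$ also meets $c$, because $r_c\ge r_d$ and $l_c\le b$. The claim follows by induction.

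If the set has at most $k$ members, extend it to size $k$ and close it. This preserves the demands. The smallest successful $q$ is optimal. ∎

**Theorem 6.2.** *There is a 4-approximation of $\alpha^*_{\mathrm{EJR}}$ in the VCI domain, and hence in CI. In VI there is a 3-approximation.*

*Proof.* The preceding algorithm works unchanged with unbounded levels and with choices restricted to an upward closed set $E$. Since $\bar q_{\mathrm{PJR}}\le\bar q_{\mathrm{EJR}}$, Lemma 4.2 leaves us to show the following: a closed committee with $\bar q_{\mathrm{PJR}}(W)\le q$ has $\bar q_{\mathrm{EJR}}(W)\le4q$, and at most $3q$ in VI.

Let $(S,\ell)$ violate EJR. Suppose that its common candidates consist of $t$ members and $h$ holes, and put $g=\ell-1-t$. Then $0\le g<h$.

Apply Lemma 4.1(b) to a common hole. The sets of left members approved by the voters of $S$ are nested, and so are the sets of right members. Let $a_v$ and $b_v$ count the left and right members approved by $v$, excluding the $t$ common ones. Then $a_v+b_v\le g$.

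A nonempty subgroup $S'$ has $U=t+\max_{S'}a+\max_{S'}b$ representatives and at least $t+h+\min_{S'}a+\min_{S'}b$ common candidates. Suppose that

$$(\max_{S'}a-\min_{S'}a)+(\max_{S'}b-\min_{S'}b)\le g. \tag{1}$$

Then $(S',U+1)$ violates PJR, so $|S'|\le q(U+1)$.

Split $S$ into the voters with $a_v>g/2$, those with $b_v>g/2$, and the rest. Each nonempty part satisfies (1). The values of $U+1$ are at most $3\ell/2$, $3\ell/2$, and $\ell$, respectively. Hence $|S|\le4q\ell$.

In VI, split $S$ according to whether $a_v\ge b_v$. Along the voter order, $a$ is nonincreasing and $b$ is nondecreasing. The left side of (1) therefore equals the range of $a-b$, which is at most $g$ in each part. Both parts have $U+1\le3\ell/2$, so $|S|\le3q\ell$. ∎

### 6.2 EJR+ in the Voter-Interval Domain

**Theorem 6.3.** *For every $\varepsilon\in(0,1]$, a committee with $\alpha^W_{\mathrm{EJR+}}\le(1+\varepsilon)\alpha^*_{\mathrm{EJR+}}$ can be computed in the VI domain in time $(nm)^{O(\varepsilon^{-2})}$.*

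The algorithm sweeps over the holes while storing lower bounds on the utilities of their supporters. Where utilities are about $\ell$, it treats about $\varepsilon^2q\ell$ consecutive voters alike. In a committee of quota $q$, a hole has only $O(q\ell)$ supporters of such utility. Consequently, logarithmically many pieces describe all its supporters.

### 6.3 EJR+ in the Candidate-Interval Domain

**Theorem 6.4.** *For every $\varepsilon\in(0,1]$, a committee with $\alpha^W_{\mathrm{EJR+}}\le(1+\varepsilon)\alpha^*_{\mathrm{EJR+}}$ can be computed in the CI domain in time $n^{O(1)}m^{O(\varepsilon^{-2}\log(2/\varepsilon))}$.*

In CI there is no voter order along which to round. Instead, we locate every $s$-th winner approximately, for each power of two $s$. The locations at scale $2s$ identify the ballots that matter at scale $s$. Those ballots then determine a partition with only constantly many possible locations for each nearby winner at scale $s$. Apart from a constant number of the finest scales, each scale thus costs a constant number of bits.

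## 7 Conclusion

Minimizing the EJR or EJR+ quota remains NP-hard on a line. Nevertheless, for EJR+, the optimality that D'Hondt provides for party lists can be approached arbitrarily closely in both classical interval domains. For EJR this is impossible unless P = NP, while for PJR it can be attained exactly.

We have not determined the best factor for EJR. Assuming P ≠ NP, it lies between 2 and 3 in VI, and between 2 and 4 in CI. We also leave open whether EJR+ has a polynomial-time approximation scheme on all of VCI, and whether the large exponents of our schemes can be made independent of $\varepsilon$.

## A Omitted Proofs

### A.1 Proof of Theorem 5.1

The quota of a committee is found by counting, for each hole and each level $\ell$, the supporters with utility below $\ell$. Hence the problem is in NP.

Take a monotone formula with $\nu$ variables and $\mu$ clauses. Planarity is not needed here. Let $q$ be the number of literal occurrences plus one, and set

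$$G=\mu\nu+1,\qquad \ell_j=\nu G+j\nu.$$

**The instance.** From left to right, the candidates are $F,z,M,z',F'$. Here $z$ and $z'$ are single candidates, $|F|=|F'|=\ell_\mu$, and $M$ consists of $\nu+1$ blocks of size $G$. Let $k=2\ell_\mu+|M|-\nu$.

There are $q\ell_\mu+1$ voters with ballot $F$, equally many with ballot $F'$, and $q(|M|-\nu)+1$ with ballot $M$. Number the positive clauses from 1. Clause $j$ has two kinds of voters:

- For each of its variables $i$, a *literal voter* approves the last $\ell_j-iG+i-1$ candidates of $F$, the candidate $z$, and the first $i$ blocks of $M$.
- *Padding voters* approve the last $\ell_j-1$ candidates of $F$ and $z$. Their number is chosen so that clauses $1,\dots,j$ have $q\ell_j+1$ voters in total. It is nonnegative by the choice of $q$.

Negative clauses are numbered separately and treated in mirror image, using $z'$ and $F'$ and replacing $i$ by $\nu+1-i$.

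List first the ballots $F$, then the padding ballots, then the positive literal ballots by increasing $i$, breaking ties by left endpoint. Continue with $M$ and the mirrored list. Since any two levels $\ell_j$ differ by less than $G$, both endpoints are nondecreasing. The profile is therefore VI and CI.

**From a committee to an assignment.** Suppose that $q_{\mathrm{EJR+}}(W)\le q$. The first three voter groups force $F\cup F'\subseteq W$ and $|W\cap M|\ge|M|-\nu$. This exhausts the seats, so $z$ and $z'$ are holes and $M$ contains exactly $\nu$ holes.

Let $y_i$ count the holes in the first $i$ blocks. Set variable $i$ to true iff $y_i\le i-1$. Its literal voter in positive clause $j$ has utility $\ell_j+i-1-y_i$. In negative clause $j$, its literal voter has utility $\ell_j+y_i-i$. So a literal voter reaches $\ell_j$ exactly when her literal is true, and her utility is always below $\ell_j+\nu$.

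If clause $j$ were false, all $q\ell_j+1$ voters of clauses $1,\dots,j$ on its side would have utility below $\ell_j$. They approve a common hole, a contradiction.

**From an assignment to a committee.** Given a satisfying assignment, omit $z$, $z'$, and one candidate for each variable $i$. This is the first candidate of block $i+1$ if $i$ is true, and the last candidate of block $i$ otherwise.

All voters of clause $j$ then have utility $\ell_j-1$ or $\ell_j$, and at least one has $\ell_j$. So, for every $\ell$, each of $z$ and $z'$ has at most $q\ell$ supporters with utility below $\ell$.

A hole in $M$ is approved by at most $q-1$ literal voters and by $q(|M|-\nu)+1$ voters of utility $|M|-\nu$. It satisfies the same bound. Hence the formula is satisfiable iff $\alpha^*_{\mathrm{EJR+}}\le qk/n$. ∎

### A.2 Proof of Theorem 5.2

We use an intermediate problem. A *system* is a directed multigraph drawn without crossings, with every arc going strictly upward. It has a unique lowest node, the *source*, and a unique highest node, the *sink*. Some arcs are grouped into disjoint *pairs*. The two arcs of a pair can be joined by a horizontal segment that meets nothing else.

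Each arc $e=(x,y)$ has an offset $d_e\in\{0,1\}$. An integer valuation $\varphi$ of the nodes *satisfies* $e$ if $\varphi(y)\le\varphi(x)-d_e$. It is *feasible* if it is 0 at the source and the sink, satisfies all unpaired arcs, and satisfies at least one arc of every pair.

**Step 1: From formulas to systems.** We construct a system that has a feasible $\{0,1\}$-valuation if the formula is satisfiable, and no feasible integer valuation otherwise. Call a node *true* if its value is at least 1, and *false* otherwise. Offsets are 0 unless stated.

Remove unit clauses by propagation, and give each remaining clause its own horizontal row. Number the variables along the axis. The drawing has the following property:

> (∗) A variable strictly between the first and last variables of a clause occurs in no clause farther from the axis on the same side.

*Rails and inverters.* Draw vertical paths, called *rails*, that meet at the source and the sink. Each has a node just below and a node just above every clause row. Number the strips between the rails, and assign strip $4i$ to variable $i$.

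An *inverter* replaces a rail arc $(z^-,z^+)$ that crosses a row. It has a left port $p$, a right port $p'$, and the following arcs:

- the pair $(z^-,p),(z^-,p')$;
- the pair $(p,z^+),(p',z^+)$, both with offset 1;
- two further unpaired arcs $(p,z^+)$ and $(p',z^+)$, drawn on the outside.

The first pair and the unpaired arcs imply $\varphi(z^+)\le\varphi(z^-)$. Thus values never increase along a rail, and all rail nodes have value 0. The two pairs then force exactly one port to be true. Both port valuations $(0,1)$ and $(1,0)$ satisfy the inverter.

*Clause rows.* Consider a clause with first variable $a$ and last variable $c$. In its row, put an inverter on each rail between strips $4a$ and $4c$. The ports in these two strips are its *terminals*.

Its *test strip* is $4b$ if it has a middle variable $b$, and $4a+2$ otherwise. In every other intermediate strip, identify the two facing ports. Let $x$ and $x'$ be the left and right ports in the test strip. Each is linked to its terminal by an even number of inverters, so it has the same truth value.

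*Variables.* In strip $4i$, put a node for variable $i$ on the axis. Join it and all terminals in that strip by an upward path. A true node above the axis on this path forces the variable to be true. A false node below the axis forces it to be false.

*Tests.* For a positive clause, let $y$ be the top node of the middle variable's path, and let $z^+$ be the upper node of the inverter of $x'$. Add a node $o$ just above the row, the pair $(x,o),(y,o)$, and the pair $(o,z^+),(x',z^+)$ with offsets 1. These force one of $x,y,x'$ to be true.

For a negative clause, use the bottom node $y$ and the lower node $z^-$. Add $o$ just below the row, the pair $(o,x),(o,y)$, and the pair $(z^-,o),(z^-,x')$. These force one of $x,y,x'$ to be false. In either case, if there is no middle variable, omit the arc at $y$ and leave its partner unpaired.

By (∗), the variable paths and the arcs at $y$ cross no other clause's row of inverters. Paired arcs are neighbors at a common head or tail, so the required horizontal segments exist. We have thus drawn a system.

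A feasible valuation gives a satisfying assignment. Conversely, copy a satisfying assignment along the variable paths and propagate it through the inverters. Give $o$ the maximum of the values at $x$ and $y$ in a positive clause, and their minimum in a negative clause. If $y$ is absent, give $o$ the value at $x$. This is a feasible $\{0,1\}$-valuation.

**Step 2: Layering.** We may assume that the segments joining pairs lie at distinct heights, none of which is the height of a node. Draw a horizontal line through every node, and two lines closely enclosing each such segment. Add another line between any two consecutive lines, except between the two enclosing a segment. Subdivide the arcs at these lines.

For a paired arc, the part between its two enclosing lines inherits its offset and its pairing. For an unpaired arc, any one part inherits its offset. All other parts are unpaired and have offset 0. Both integer feasibility and $\{0,1\}$-feasibility are preserved.

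Call a subdivision node *ordinary* if it is incident to no paired arc. Every unpaired arc has an ordinary endpoint; fix one. Number the nodes $0,\dots,\nu$, line by line from the bottom and from left to right. Since arcs do not cross, they can be listed with both tails and heads nondecreasing. Every pair has the form $(x,y),(x+1,y+1)$.

**Step 3: The election.** Let $H=2\nu$ and $Z=LH$, where $L\ge10$ is a constant. For an arc $e=(x,y)$, put $\kappa_e=2(y-x)-d_e$. Then $1\le\kappa_e\le H$, and $\kappa_e\ge3$ if $e$ is paired.

Place the nodes in order on a line, with $Z$ candidates between consecutive nodes. The exceptions come from pairs $e=(x,y)$, $e'=(x+1,y+1)$. For these, put $\kappa_e$ candidates between $x$ and $x+1$, and $\kappa_{e'}$ between $y$ and $y+1$. Let $B_e$ be the set of candidates between the endpoints of $e$, and set $k=m-H$.

Each pair and each unpaired arc yields a *gadget* with two ballots. For a pair, they are $B_e$ and $B_{e'}$. For an unpaired arc, they are $B_e$ and the set obtained by removing $\kappa_e$ candidates at its fixed ordinary end. If $T$ is the intersection of a gadget's ballots, each of the two is cast by $|T|$ voters.

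For every arc $e$ of the gadget, $|B_e|=|T|+\kappa_e$. Moreover, $Z-H\le|T|\le k$, since each arc spans one gap between layers and misses another.

Both gaps next to an ordinary node have size $Z$, and that node has only one incoming and one outgoing arc. The shortened ballots therefore fit into the list with both endpoints nondecreasing. So the profile is VI and CI. For the same reason, and because different pairs lie on different lines, any two ballots from different gadgets have left ends or right ends at least $Z-2H\ge H$ apart.

**Step 4: The gap.** Given a committee, let $\varphi(x)$ be the number of holes before node $x$, minus $2x$. This is 0 at the source and the sink. An arc $e$ is satisfied iff $B_e$ contains at most $\kappa_e$ holes, that is, iff $|W\cap B_e|\ge|T|$.

If $\varphi$ is infeasible, then all $2|T|$ voters of some gadget have utility below $|T|$. Hence $q_{\mathrm{EJR}}(W)\ge2$. For an unsatisfiable formula, this holds for every committee.

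For a satisfiable formula, take a feasible $\{0,1\}$-valuation. It is induced by a committee, because it requires between one and three holes in each gap. Consider a violation $(S,\ell)$ of that committee. Every $v\in S$ satisfies

$$|A_v|-H\le u_v<\ell\le\Big|\bigcap_{w\in S}A_w\Big|.$$

Corresponding endpoints of ballots in $S$ thus differ by less than $H$, so $S$ lies within one gadget. It cannot include both ballots, since then $\ell\le|T|$ and one of them has at least $|T|$ winners. Hence $|S|\le|T|$ and $\ell>|T|-H$, which gives

$$q_{\mathrm{EJR}}(W)\le\frac{Z-H}{Z-2H}=\frac{L-1}{L-2}.$$

For large $L$, a $(2-\varepsilon)$-approximation therefore returns a committee with a feasible valuation exactly when the formula is satisfiable. ∎

### A.3 Proof of Theorem 6.3

By Lemma 4.2, it suffices to give a $(1+\varepsilon)$-test. Let $R=\lceil14/\varepsilon\rceil$, and place the voters at $1,\dots,n$. For a committee $W$, define

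$$\Lambda(x)=|\{d\in W:l_d<x\}|,\qquad P(x)=|\{d\in W:r_d<x\}|.$$

Then $u_v=\Lambda(v)-P(v)$.

Add two dummy holes without supporters, one left and one right of everything. The inclusion-maximal holes of a closed committee form a sequence with both endpoints increasing. Conversely, any such sequence between the dummies defines a set of winners: the candidates contained in none of its intervals.

Let $c,c'$ be consecutive in the sequence. A candidate $d$ with $l_c\le l_d<l_{c'}$ wins iff it is not contained in $c$. A candidate with $r_c<r_d\le r_{c'}$ wins iff it is not contained in $c'$. Thus $c$, $c'$, $\Lambda(l_c)$, and $P(r_c)$ determine $\Lambda$ on $[l_c,l_{c'}]$ and $P$ on $[r_c,r_{c'}]$.

**States.** For $0\le i\le k$, let

$$G(i)=\{z\in\{0,\dots,k\}:\ 2^h\mid z\text{ and }|z-i|\le R2^h\text{ for some }h\ge0\}.$$

This set contains $i$ and has size $O(R\log 2k)$. Rounding an integer $z\in[0,k]$ toward $i$ to the next element of $G(i)$ changes it by at most $2|z-i|/R$. To see this, use the least $h$ with $R2^h\ge|z-i|$.

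A state is a tuple $(c,i,j,f,g)$. It records $i=\Lambda(l_c)$ and $j=P(r_c)$, and it promises $f\le\Lambda$ and $g\ge P$ on $N_c$. We require:

1. The functions $f:N_c\to G(i)$ and $g:N_c\to G(j)$ are nondecreasing.
2. Both are constant on the parts of a partition obtained from $[1,2^{\lceil\log_2n\rceil}]$ by at most $D=(2R^2+4)\lceil\log_2n\rceil$ successive halvings of parts.
3. For every $\ell\ge1$, at most $(1+\varepsilon)q\ell$ voters $v\in N_c$ have $f(v)-g(v)<\ell$.

There are $2^{O(D)}$ such partitions, each with $2^{O(D+R\log2k)}$ pairs of monotone functions. So the states can be listed in time $(nm)^{O(R^2)}$.

**Transitions.** Connect $(c,i,j,f,g)$ to $(c',i',j',f',g')$ if:

- both endpoints increase from $c$ to $c'$, and $i',j'$ are the resulting counts;
- all winners with left endpoint in $[l_c,l_{c'})$ are eligible;
- $f\le f'$ and $g\le g'$ on $N_c\cap N_{c'}$;
- $f\le\Lambda$ on $N_c\setminus N_{c'}$, and $g'\ge P$ on $N_{c'}\setminus N_c$.

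All values needed for these checks are determined by the two states. Search for a path from the left dummy with counts $0,0$ to the right dummy with counts $k,k$, and fail if there is none.

A path defines a committee within $E$. Its promises hold, by backward induction for $f$ and forward induction for $g$. Every hole is contained in a hole of the path. Condition 3 therefore gives $\bar q_{\mathrm{EJR+}}(W)\le(1+\varepsilon)q$.

**Existence of a path.** Let $W^*\subseteq E$ be closed with $\bar q_{\mathrm{EJR+}}(W^*)\le q$, and let $\Lambda,P$ be its counting functions. For an integer interval $I=[a,b]$, put $e(I)=\Lambda(a)-P(b)$.

Call $I$ *good* if $|I|=1$ or $|I|\le q(e(I)+1)/R^2$, and *bad* otherwise. Starting from $[1,2^{\lceil\log_2n\rceil}]$, halve bad intervals until all parts are good. Call these parts *cells*.

Fix a maximal hole $c$, with $i=\Lambda(l_c)$ and $j=P(r_c)$. Closedness gives $i\ge j$. For $I=[a,b]\subseteq N_c$, we therefore have a sum of three nonnegative terms:

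$$e(I)=(\Lambda(a)-i)+(i-j)+(j-P(b)). \tag{2}$$

Let $I_1,I_2\subseteq N_c$ be disjoint intervals, with $I_1$ on the left. Equation (2) and monotonicity imply:

> (∗∗) Between $I_1$ and $I_2$, every utility is at most $e(I_1)+e(I_2)$, and so is the total increase of $\Lambda+P$.

Apply this to the first and last bad dyadic intervals of length $L$ inside $N_c$. At most $q(e(I_1)+e(I_2)+1)<2R^2L$ voters lie between them. Hence at most $2R^2+4$ bad dyadic intervals of each length meet $N_c$. The intersections of the cells with $N_c$, called *pieces*, thus arise from at most $D$ halvings.

On a piece $[a,b]$, let $f$ be $\Lambda(a)$ rounded down to $G(i)$, and let $g$ be $P(b)$ rounded up to $G(j)$. Conditions 1 and 2 hold, and the promises are true.

When we pass to the next maximal hole, neither endpoint of a remaining voter's piece decreases. Also, elements of $G(i)$ above $i'$ belong to $G(i')$, and elements of $G(j')$ below $j$ belong to $G(j)$. Together with $f'\ge i'$ and $g\le j$, this gives $f\le f'$ and $g\le g'$. So the transitions are valid.

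It remains to check condition 3. By (2) and the rounding bound, $f-g\ge(1-2/R)e(I)$ on each piece $I$. Call a piece *low* if $f-g<\ell$ on it. A low piece satisfies

$$e(I)+1\le(1+4/R)\ell\le2\ell.$$

First consider the low pieces on which $\Lambda+P$ increases by at most $\ell/R$. Their voters have $u_v+1\le(1+5/R)\ell$, so they number at most $(1+5/R)q\ell$.

Applying (∗∗) to the first and last low pieces shows that there are at most $4R+2$ other low pieces. Each lies in a good cell that is not a singleton, and the cell's value of $e$ is at most that of the piece. Each therefore has at most $2q\ell/R^2$ voters. The total is at most $(1+14/R)q\ell\le(1+\varepsilon)q\ell$. ∎

### A.4 Proof of Theorem 6.4

We again give a $(1+\varepsilon)$-test. Let $R$ be the least power of two with $R\ge9/\varepsilon$. The candidates are $1,\dots,m$. Write a committee as $w_1<\dots<w_k$, with $w_t=0$ for $t\le0$ and $w_t=m+1$ for $t>k$. In the analysis, $W^*\subseteq E$ denotes a committee with $\bar q_{\mathrm{EJR+}}(W^*)\le q$, if one exists.

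**Forced candidates.** Call a candidate *forced* if, for some $\ell$, more than $q\ell$ of its supporters have ballots of size at most $\ell$. Every forced candidate belongs to $W^*$. We will elect all of them, so we delete the voters who approve only forced candidates.

For an interval $J$, let $\omega(J)=\max_c|\{v:c\in A_v\subseteq J\}|$. We claim that

$$\omega(J)\le4q\,(|W^*\cap J|+1). \tag{3}$$

Fix $c$, put $\ell=|W^*\cap J|+1$, and consider the voters with $c\in A_v\subseteq J$. Such a voter who approves a hole also approves the nearest hole weakly to the left or weakly to the right of $c$. This accounts for at most $2q\ell$ voters. Every other voter has $|A_v|<\ell$ and approves the nearest unforced candidate weakly to the left or right of $c$. This accounts for at most $2q\ell$ more.

**Blocks and brackets.** A *block* is a pair $(s,i)$. Its scale $s$ is a power of two, at most the least power of two exceeding $k$. Its index $i\in[0,k]$ is a multiple of $s$. Its *ranks* are the numbers $i+js$ with $-R\le j\le R$.

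Except at the largest scale, the *parent* of $(s,i)$ is $(2s,2s\lfloor i/2s\rfloor)$. The block is *active* at $t$ if $|t-i|\le Rs$. The parent of an active block is active.

A block stores an interval, called a *bracket*, for each of its ranks $t'$. The bracket is meant to contain $w_{t'}$. The *frame* of the block is the smallest interval containing all its brackets.

Brackets are chosen from a partition of the parent's frame $J$ into *cells*. At the largest scale, use $J=[0,m+1]$. Put $\theta=qs/R^2$. Call an interval $I$ *light* if each candidate has at most $\theta$ supporters whose ballots lie in $J$ and have an endpoint in $I$.

For $s<8R^2$, all cells are singletons. For larger $s$, form the cells from left to right, each time taking the longest interval that is light or a singleton.

Define the *true* brackets from the largest scale downward, by choosing the cell containing the position $w_{t'}$ of $W^*$. This cell exists because the parent's ranks enclose those of the child.

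**Claim.** *With the true brackets, the interval $X=[w_{i-Rs},w_{i+Rs}]$ of a block with $s\ge8R^2$ meets at most $\Gamma=3000R^6$ cells.*

*Proof.* A ballot inside the block's frame either lies in $X$ or has an endpoint in one of the two extreme brackets, which is then light. By (3), the frame has

$$\omega\le4q(2Rs+2)+2\theta\le11qRs.$$

Applied to the parent, this gives $\omega(J)\le22qRs$. At the largest scale, the same bound follows directly from (3).

Let $\sigma=s/(8R^2)$. Mark the positions $w_{t'}$ for all multiples $t'$ of $\sigma$ in $[i-Rs,i+Rs]$. There are at most $16R^3+1$ marks, including both ends of $X$.

Take a cell meeting $X$, other than the first and last such cells, and extend it by the next position. The extended cell lies in $X$ and is not light. So more than $\theta$ ballots inside $J$ share a candidate and have an endpoint in it.

Those containing no mark all lie between the same two consecutive marks. By (3), there are at most $4q\sigma=\theta/2$ of them. Thus more than $\theta/2$ of the ballots contain a mark.

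A ballot is counted for at most four cells, and each mark lies in at most $\omega(J)$ ballots inside $J$. The number of cells meeting $X$ is therefore at most

$$2+\frac{4(16R^3+1)\cdot22qRs}{\theta/2}\le\Gamma.\qquad\square$$

**The dynamic program.** For $t\in\{0,\dots,k\}$, a state consists of positions $w_t<w_{t+1}$ and brackets for all blocks active at $t$. We fix $w_0=0$ and $w_{k+1}=m+1$.

Consider a voter with ballot $[l,r]$ who approves a candidate strictly between $w_t$ and $w_{t+1}$. Her *estimate* is $\hat u_v=a+b$, where:

- $a$ is the maximum of $t-t'+1$ over brackets of rank $1\le t'\le t$ whose left end is at least $l$;
- $b$ is the maximum of $t'-t$ over brackets of rank $t<t'\le k$ whose right end is at most $r$.

Empty maxima are 0. A state must satisfy:

1. If $t\ge1$, then $w_t$ is eligible and lies in every bracket of rank $t$.
2. For each active block with $s\ge8R^2$, the position $w_t$ lies in one of its cells, and all its brackets are within $\Gamma$ cells of that one.
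3. Every candidate $c$ strictly between $w_t$ and $w_{t+1}$ is unforced. For each $\ell\in[k+1]$, at most $(1+\varepsilon)q\ell$ of its supporters have $\hat u_v<\ell$.

Each scale has $O(R^2)$ active brackets. Enumerate them from the largest scale downward. A bracket has at most $m+2$ choices at each of the $O(\log R)$ scales below $8R^2$, and at most $2\Gamma+1$ choices at each of the other $O(\log2k)$ scales. Hence there are $m^{O(R^2\log R)}$ states.

Connect states for $t$ and $t+1$ if they agree on $w_{t+1}$ and on all blocks active in both. Search for a path from $t=0$ to $t=k$, and fail if there is none.

A path defines a committee within $E$ containing all forced candidates. Each block is active during an interval of steps that includes all its ranks in $[k]$. By condition 1, all brackets of these ranks are correct, so $\hat u_v\le u_v$. Condition 3 gives $\bar q_{\mathrm{EJR+}}(W)\le(1+\varepsilon)q$, since levels above $k+1$ add no voters.

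**Existence of a path.** The positions and true brackets of $W^*$ satisfy conditions 1 and 2, the latter by the Claim. For condition 3, fix $t$, $c$, and $\ell$. Let $s$ be the least power of two with $(R-1)s\ge\ell$. Then $s\le\ell$ and $s-1\le2\ell/(R-1)$.

Consider the block $(s,i)$ with $i\le t<i+s$, and let $J$ be its parent's frame. A supporter of $c$ whose ballot extends beyond $J$ contains an extreme bracket of the block. Her estimate is then at least $(R-1)s\ge\ell$. So every supporter with $\hat u_v<\ell$ has her ballot inside $J$.

At most $(2R+1)\theta$ of these voters have an endpoint in a non-singleton bracket of the block. Consider any of the others. Whenever she approves $w_{t'}$ for a rank $t'$ of the block, she approves its whole bracket. Since $\hat u_v<\ell$, she approves the position of neither extreme rank. Her estimate therefore misses at most $s-1$ winners on each side of $c$, and $u_v<\ell+2(s-1)$.

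Since $c$ is a hole of $W^*$, the number of its supporters with $\hat u_v<\ell$ is at most

$$q(\ell+2s-2)+(2R+1)\frac{qs}{R^2}\le\Big(1+\frac9R\Big)q\ell\le(1+\varepsilon)q\ell.$$

Thus $W^*$ yields a path, and the test does not fail. ∎
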